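# On the coincidence of ranking vectors in the pairwise comparison method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue method and the geometric mean method give the same priorities for every consistent pairwise comparison matrix, and also for some inconsistent ones. We ask which matrices retain this agreement when the ranking is restricted to a shortlist of alternatives. For complete reciprocal matrices of order at least four, we prove that the methods agree on all shortlists if and only if they agree on all four-element shortlists, and that this happens exactly when all triads are equally inconsistent. Up to absolute constants, the largest disagreement on a four-element shortlist is determined by the most and the least inconsistent triad. Shortlists of any fixed size $k\ge5$ characterize the same matrices, provided that the order is sufficiently large, or that it is at least $k+2$ and the inconsistency is sufficiently small. In contrast, any matrix of order at least five can be extended by three alternatives so that the methods agree on the full list.

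*Keywords:* pairwise comparisons, Analytic Hierarchy Process, eigenvalue method, geometric mean method, compatibility index

## 1. Introduction

Quantitative comparisons in pairs were used in psychology long before they entered decision analysis [13]. Their present popularity is largely due to *Saaty's* Analytic Hierarchy Process [12], in which priorities are computed by the eigenvalue method (EVM). Its main competitor is the geometric mean method (GMM), studied by *Crawford* and *Williams* [1]. The two coincide for consistent matrices and for matrices of order three [1]. They also coincide to first order near consistency [3], and *Herman* and *Koczkodaj* observed their closeness in simulations [7]. From four alternatives on, however, they can produce any two orders, as *Tran* has shown [14]. A related coincidence, between optimal completions of small incomplete matrices, is established in [2].

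*Kułakowski*, *Mazurek* and *Strada* [10] proved that the compatibility indices of the two vectors lie between $\kappa^2$ and $\kappa^{-2}$, where $1-\kappa$ is *Koczkodaj's* inconsistency index. Ordinal consequences were drawn in [11]. The preprint [10] also infers from its lower estimate that the vectors must differ whenever the matrix is inconsistent. This inference is not valid. Identical vectors satisfy the estimate, and inconsistent circulant matrices, such as those in [4, Section 5.1], receive equal weights from both methods.

Still, the claim suggests a question: **what does agreement of the two methods reveal about the judgments, if it survives the removal of alternatives?** Rankings are often recomputed on a shortlist, and the choice of method is irrelevant only if it is irrelevant there as well. We have not found this question in the literature.

Let $t$ and $s$ be the largest and the smallest logarithmic inconsistency of a triad. We show that, for every order $n\ge4$, the largest disagreement on a four-element shortlist lies within absolute constant factors of
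$$\frac{t^2-s^2}{2+t}.$$
This provides a valid lower bound. It depends on the differences between triads, and it vanishes on a one-parameter family of matrices, up to rescaling and renumbering.

The article has five sections. Section 2 fixes the notation. Section 3 proves the estimate above, then treats longer shortlists and agreement on the full list alone. Section 4 gives numerical examples, and Section 5 summarizes the results and their limits.

## 2. Preliminaries

### 2.1. PC matrices and priority deriving methods

**Definition 1.** A *PC matrix* of order $n\ge3$ is a positive matrix $C=[c_{ij}]$ with $c_{ij}c_{ji}=1$. Its indices are called alternatives. A *shortlist* is a set $S$ of at least three alternatives, and $C_S$ is the corresponding principal submatrix.

EVM returns the positive vector $v$ with $Cv=\lambda v$, where $\lambda\ge n$ is the Perron eigenvalue. GMM returns the vector $w$ with $w_i=(\prod_jc_{ij})^{1/n}$. Both are considered up to a positive factor.

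**Definition 2.** The *rescaling* of $C$ by a positive vector $u$ is the matrix $[c_{ij}u_j/u_i]$. The rescaling by $w$ is the *residual matrix* $E=[e_{ij}]$.

Rescaling divides both $v$ and $w$ by $u$, componentwise. The residual matrix is the only rescaling whose row products all equal $1$. The methods agree if and only if its row sums are equal.

### 2.2. Inconsistency

Put $\omega_{ijl}=\ln(c_{ij}c_{jl}c_{li})$. These numbers are alternating in their indices, are unchanged by rescaling, and satisfy
$$\omega_{ijl}=\omega_{oij}+\omega_{ojl}+\omega_{oli}.\tag{1}$$

**Definition 3.** Let $t=\max|\omega_{ijl}|$ and $s=\min|\omega_{ijl}|$, taken over all triads, i.e. triples of distinct alternatives. The matrix is *uniform* if $s=t$.

Koczkodaj's index [9] is $\mathit{KI}(C)=1-e^{-t}$, and $C$ is consistent when $t=0$.

**Example 4.** For $\tau\ge0$, let $T_n(\tau)$ be the PC matrix with all entries above the diagonal equal to $e^\tau$. It is uniform, as $\omega_{ijl}=\tau$ for $i<j<l$. (This is the familiar orientation cocycle of points on a circle.) With $\rho=e^{\tau/n}$, its residual matrix is given by
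$$e_{ij}=\rho^{\,n-2(j-i)}\qquad(i<j).\tag{2}$$
The off-diagonal entries of every row are $\rho^{n-2},\rho^{n-4},\dots,\rho^{2-n}$ in some order. Hence the methods agree.

### 2.3. Comparing ranking data

We use the logarithm of the maximal compatibility index of [10].

**Definition 5.** With $\beta_{ij}=v_iw_j/(v_jw_i)$, the *disagreement* of the methods is
$$d(C)=\ln\mathit{compmax}(v,w)=\max_{i,j}\ln\beta_{ij}.$$
For $3\le k\le n$, put $D_k(C)=\max_{|S|=k}d(C_S)$.

These quantities are unchanged by rescaling and renumbering, and $d(C)=0$ means that the methods agree. The compatibility theorem of [10] and its proof give
$$e^{-t}\le c_{ij}v_j/v_i\le e^t,\qquad d(C)\le2t.\tag{3}$$
The Perron vector of $E$ has components $v_i/w_i$. Thus each row sum $r_i$ of $E$ lies between $\lambda e^{-d(C)}$ and $\lambda e^{d(C)}$, so
$$\max_ir_i\big/\min_ir_i\le e^{2d(C)}.\tag{4}$$

## 3. When do EVM and GMM agree?

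### 3.1. Matrices with nearly equal triads

We first show that a matrix with similar triads is close to Example 4.

**Lemma 6.** *Suppose that $s>t/3$, and put $\tau=(t+s)/2$ and $\delta=(t-s)/2$. Choose any alternative as the first. The others can be renumbered, and $C$ rescaled, so that*
$$c_{ij}=T_n(\tau)_{ij}\,e^{\varepsilon_{ij}},\qquad|\varepsilon_{ij}|\le\delta,\qquad\varepsilon_{1j}=0.$$

*Proof.* For distinct $i,j\ne1$, write $i\prec j$ if $\omega_{1ij}>0$. Since $s>0$, exactly one of $i\prec j$ and $j\prec i$ holds. By (1), a cycle $i\prec j\prec l\prec i$ would give $\omega_{ijl}\ge3s>t$. Hence $\prec$ is a linear order, and we number the alternatives accordingly. Rescale so that $c_{1j}=e^\tau$ for $j>1$. Then $\ln c_{ij}=\omega_{1ij}\in[s,t]$ for $1<i<j$. ∎

A consistent matrix rescales to $T_n(0)$. Therefore the uniform matrices are exactly the rescaled and renumbered matrices $T_n(\tau)$.

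The next proof uses an elementary fact. If $p_1,\dots,p_n>0$ sum to $1$ and their ratios are at most $e^h$, then every index set $I$ satisfies
$$\Big|\sum_{i\in I}p_i-\frac{|I|}n\Big|\le\max_{0\le\theta\le1}\Big(\frac{\theta e^h}{\theta e^h+1-\theta}-\theta\Big)=\tanh\frac h4.\tag{5}$$

**Theorem 7.** *Every PC matrix of order $n\ge4$ satisfies*
$$d(C)\le\tfrac58(t^2-s^2)\qquad\text{and}\qquad d(C)\le\tfrac{n+2}2(t-s).$$

*Proof.* Suppose first that $s\le t/3$. Then (3) gives $d(C)\le3(t-s)$. Rescale $C$ by $v$, so that every row has arithmetic mean $\lambda/n$ and all entries lie in $[e^{-t},e^t]$. Hoeffding's lemma [8] states that $\mathbb Ee^X\le e^{\mathbb EX+t^2/2}$ when $|X|\le t$. Thus every row has geometric mean between $e^{-t^2/2}\lambda/n$ and $\lambda/n$. Consequently $d(C)\le t^2/2\le\frac9{16}(t^2-s^2)$.

Now let $s>t/3$ and apply Lemma 6. Since the first alternative is arbitrary, it suffices to bound $\ln\beta_{m1}$ from above. Put $K=e^\tau$ and $y=T_n(\tau)v$. Then
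$$\lambda v_i=e^{\eta_i}y_i,\qquad|\eta_i|\le\delta,\qquad\eta_1=0.$$
The numbers $x_i=v_i/y_i$ therefore have ratios at most $e^{2\delta}$.

The submatrix of the worst triad has Perron eigenvalue $1+e^{t/3}+e^{-t/3}$, so $\lambda-1\ge e^{t/3}\ge e^\delta$. It follows that $y_i-v_i\ge e^{-\delta}(\lambda-1)v_i\ge v_i$, that is, $x_i\le1/2$.

With $x_{n+1}=x_1$, define
$$\ell_i=\ln\frac{1+(K-1)x_{i+1}}{1-(1-K^{-1})x_i}.$$
Subtracting consecutive rows gives $y_i-y_{i+1}=(1-K^{-1})v_i+(K-1)v_{i+1}$. Hence $\ell_i=\ln(y_i/y_{i+1})$ for $i<n$. The first and last rows give
$$y_1+(K-1)v_1=K\sum_jv_j,\qquad y_n-(1-K^{-1})v_n=K^{-1}\sum_jv_j.$$
Thus $\ell_n=2\tau+\ln(y_n/y_1)$, and $\sum_i\ell_i=2\tau$.

Each $\ell_i$ lies between $\psi(\min_jx_j)$ and $\psi(\max_jx_j)$, where
$$\psi(x)=\ln\frac{1+(K-1)x}{1-(1-K^{-1})x}.$$
We have $\psi'=P+Q$ and $\psi''=Q^2-P^2$, with
$$P=\frac{K-1}{1+(K-1)x},\qquad Q=\frac{K-1}{K-(K-1)x}.$$
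On $(0,1/2]$ these satisfy $0<Q\le P\le1/x$. So $\psi$ is concave there, $x\psi'(x)\le2$, and $\psi(0)=0$. Therefore $\ell_i/\ell_j\le e^{2\delta}$ and $\ell_i-\ell_j\le4\delta$ for all $i,j$. The quantity
$$B=\sum_{i<m}\ell_i-\frac{2\tau(m-1)}n=\frac1n\sum_{i<m\le j}(\ell_i-\ell_j)$$
thus satisfies $|B|\le2\tau\tanh(\delta/2)\le\tau\delta$ by (5), and also $|B|\le n\delta$.

Let $\bar\varepsilon=\frac1n\sum_j\varepsilon_{mj}$. Then $\ln(w_m/w_1)=\bar\varepsilon-2\tau(m-1)/n$, so
$$\ln\beta_{m1}=\eta_m-\bar\varepsilon-B.$$
The weights $p_j=c_{mj}v_j/(\lambda v_m)$ sum to $1$, and $e^{-\eta_m}=\sum_jp_je^{-\varepsilon_{mj}}$. Jensen's inequality gives $\eta_m\le\sum_jp_j\varepsilon_{mj}$. By (3), the ratios of the $p_j$ are at most $e^{2t}$. Hence (5) yields $\eta_m-\bar\varepsilon\le2\delta\tanh(t/2)$.

We obtain $d(C)\le(n+2)\delta$. Since $t<3\tau/2$, we also obtain $d(C)\le(\tau+t)\delta\le\frac52\tau\delta=\frac58(t^2-s^2)$. ∎

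The first bound is smaller than the bound $2t$ of [10] whenever $0<\mathit{KI}(C)\le0.95$. More importantly for our question, it vanishes for uniform matrices at every level of inconsistency.

### 3.2. Shortlists of four alternatives

The lower bound rests on a sum-of-squares identity. We use the coordinates associated with the three cycles of length four, as in [14, Example 3.6].

**Theorem 8.** *Every PC matrix of order four satisfies*
$$d(C)\ge\frac{t^2-s^2}{112(2+t)}.$$

*Proof.* Write $d=d(C)$. The matrix $[\ln e_{ij}]$ is skew-symmetric with zero row sums. Such matrices form a three-dimensional space, so
$$[\ln e_{ij}]=\begin{bmatrix}0&x-y&y-z&z-x\\y-x&0&x+z&-y-z\\z-y&-x-z&0&x+y\\x-z&y+z&-x-y&0\end{bmatrix}$$
for some real $x,y,z$. The four triads have the values $2(x\pm y\pm z)$. Let $X\ge Y\ge Z$ be the numbers $|x|,|y|,|z|$ in decreasing order, and put $V=(Y+Z)/2$. Then
$$t=2(X+2V),\qquad s=2|X-2V|,\qquad t^2-s^2=32XV.\tag{6}$$

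The rows correspond to the four sign vectors $\sigma$ with $\sigma_1\sigma_2\sigma_3=1$. The off-diagonal entries of the row for $\sigma$ are $\sigma_1x-\sigma_2y$, $\sigma_2y-\sigma_3z$ and $\sigma_3z-\sigma_1x$. Let $p_1,p_2,p_3$ be the hyperbolic sines of $x,y,z$, and $q_1,q_2,q_3$ their hyperbolic cosines. The row sums of $E$ are then
$$R+\sigma_1g_1+\sigma_2g_2+\sigma_3g_3,$$
where $R=1+q_1q_2+q_2q_3+q_3q_1$ and
$$\begin{aligned}g_1&=p_1(q_2-q_3)-p_2p_3,\\g_2&=p_2(q_3-q_1)-p_3p_1,\\g_3&=p_3(q_1-q_2)-p_1p_2.\end{aligned}$$
The terms containing the $q_i$ cancel in the following combination:
$$p_2p_3g_1+p_3p_1g_2+p_1p_2g_3=-(p_2^2p_3^2+p_3^2p_1^2+p_1^2p_2^2).$$
By the Cauchy–Schwarz inequality,
$$\|g\|_2\ge(p_2^2p_3^2+p_3^2p_1^2+p_1^2p_2^2)^{1/2}\ge\frac{\sinh X\,(\sinh Y+\sinh Z)}{\sqrt2}.$$
We also have $R\le2\cosh X\,(\cosh Y+\cosh Z)$.

The row sums have mean $R$ and variance $\|g\|_2^2$. If $a$ is the smallest and $b$ the largest of them, then (4) gives
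$$\|g\|_2^2\le(b-R)(R-a)\le\frac{(b-a)^2}{4ab}R^2\le R^2\sinh^2d.$$
Hence $\sinh d\ge8^{-1/2}\tanh X\tanh V$. Since $\sinh(\frac12\ln2)=8^{-1/2}$, convexity yields
$$d\ge\tfrac12\ln2\cdot\tanh X\tanh V.$$
If $V\le2$, then $\tanh V\ge0.48V$, and therefore
$$d\ge\tfrac17V\tanh X.\tag{7}$$

Suppose that $V>2$. The collection of row sums is unchanged by cyclic permutations of $x,y,z$ and by changing two signs. We may thus assume that $|z|=Z$ and $x,y\ge0$. The third row gives $b\ge e^{X+Y}$. The first row if $z\ge0$, or the second if $z<0$, gives $a\le4e^X$. By (4),
$$2d\ge Y-\ln4\ge(1-\ln2)V,$$
so (7) holds in this case too.

Finally, $\tanh X\ge X/(1+X)$ and $X\le t/2$. Combining these with (6) and (7) proves the claim. ∎

We can now state the main estimate. Its constants do not depend on the number of alternatives.

**Theorem 9.** *Every PC matrix of order $n\ge4$ satisfies*
$$\frac1{336}\cdot\frac{t^2-s^2}{2+t}\;\le\;D_4(C)\;\le\;5\cdot\frac{t^2-s^2}{2+t}.$$

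*Proof.* We can pass from a worst triad to a best triad in at most three steps, replacing one alternative at a time. At some step $\omega^2$ drops by at least $(t^2-s^2)/3$. The two triads of this step lie in a four-element shortlist, and Theorem 8 gives the lower bound.

Passing to a shortlist cannot increase $t$ or decrease $s$. Theorem 7 therefore gives $D_4\le\frac58(t^2-s^2)$ and $D_4\le3(t-s)$. Hence
$$(2+t)D_4\le\tfrac54(t^2-s^2)+3t(t-s)\le5(t^2-s^2).\qquad∎$$

**Corollary 10.** *For a PC matrix of order $n\ge4$, the following are equivalent:*

1. *EVM and GMM agree on every four-element shortlist;*
2. *they agree on every shortlist, including the full list;*
3. *all triads are equally inconsistent;*
4. *$C$ is a rescaled and renumbered matrix $T_n(\tau)$.*

*Moreover, for any PC matrix of order $n\ge4$ and any shortlist $S$,*
$$d(C_S)\le210\,(2+t)\,D_4(C).\tag{8}$$

*Proof.* Theorems 7 and 9 give (8) and the equivalence of the first three conditions. The last two are equivalent by Example 4 and Lemma 6. ∎

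In particular, agreement on all four-element shortlists, together with a single consistent triad, forces the whole matrix to be consistent.

**Remark 11.** The linear dependence on $t$ in (8) is necessary. Fix $t>s>0$ and let $n=2h\ge4$. For $i<j$, put $c_{ij}=e^t$ if $i\le h$, and $c_{ij}=e^s$ otherwise. The triads then have the values $t$ and $s$. Subtracting consecutive rows gives
$$\frac{v_i}{v_{i+1}}=\frac{\lambda-1+e^t}{\lambda-1+e^{-t}}\qquad(i<h),$$
and the same formula with $s$ in place of $t$ for $h<i<n$.

Let $n\to\infty$. Then $\lambda\to\infty$, so the ratio of $\ln(v_1/v_h)$ to $\ln(v_{h+1}/v_n)$ tends to $\sinh t/\sinh s\ge e^{t-s}$. Each $v_j$ is at most $(e^t/\lambda)\sum_iv_i$. Comparing rows therefore gives $v_1/v_n\ge e^{t+s}-o(1)$ and $v_h/v_{h+1}\le e^{t-s}+o(1)$. The two logarithms thus have sum at least $2s-o(1)$. Since $\ln(w_1/w_h)\to t$,
$$\liminf_{n\to\infty}d(C)\ge\frac{2s\,e^{t-s}}{1+e^{t-s}}-t=s\tanh\frac{t-s}2-(t-s).$$
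For $t=s+1$ this grows linearly in $t$, whereas $D_4\le3$. Taking $t-s$ small and then $s$ large also shows that the constant $5/8$ in Theorem 7 cannot be reduced below $1/4$.

### 3.3. Longer shortlists

For $k\ge5$, agreement on a single $k$-element shortlist does not force it to be uniform (see Section 4). A different argument is needed. We first show that a fixed shortlist has only finitely many agreeing extensions by one alternative, up to rescaling.

**Lemma 12.** *Let $n\ge k\ge4$, $D_k(C)=0$ and $N=k^{k+2}$. For fixed $a\ne b$, the numbers $\omega_{abx}$ take at most $N$ values.*

*Proof.* Choose a shortlist $S$ of size $m=k-1$ containing $a$ and $b$, and let $B$ be its residual matrix. For $x\notin S$, consider the residual matrix of $C_{S\cup\{x\}}$. Its restriction to $S$ is the rescaling of $B$ by a positive vector $u$ with product $1$. As its row products equal $1$, its $(i,x)$ entry is $u_i^m$. Thus $u$ determines $\omega_{abx}$. Writing $\mu$ for the common row sum, we obtain
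$$(Bu)_i+u_i^{m+1}=\mu u_i\quad(i\in S),\qquad\prod_iu_i=1,\qquad1+\sum_i\prod_{j\ne i}u_j^m=\mu.\tag{9}$$

We claim that the complex solutions $(u,\mu)$ of (9) form a bounded set. Otherwise $W=\max|u_i|\to\infty$ along a sequence of solutions. The first equations give $|u_i|\,|\mu-u_i^m|=O(W)$. At an index attaining $W$, this yields $|\mu|=W^m+O(1)$.

Hence every $i$ satisfies either $|u_i|>W/2$ or $|u_i|=O(W^{1-m})$. Because the product is $1$, exactly one index is of the second kind for large $W$. Indeed, two such indices would make the product $O(W^{-m})$. The last equation reads $\mu=1+\sum_iu_i^{-m}$, so $|\mu|$ is at least a positive constant times $W^{m(m-1)}$. This is a contradiction, since $m\ge3$.

A bounded complex affine algebraic set is finite. By Bézout's inequality [6], a finite common zero set of polynomials has size at most the product of their degrees. Thus (9) has at most $k^mm^2(m-1)$ solutions. The choices $x\in S$ add at most $m$ values, and the total is at most $N$. ∎

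**Lemma 13.** *Let $k\ge5$. Obtain $C$ from $T_k(\tau)$ by setting $c_{ik}=1/c_{ki}=e^{h_i}$ for $i<k$.*

*(a) Suppose that $d(C)=0$ and that $h_p\ne\tau$ for exactly one $p$. Then $\tau>0$, and either $p=1$ and $h_p=3\tau$, or $p=k-1$ and $h_p=-\tau$.*

*(b) If $\tau>0$ and $h=(3\tau,\tau,\dots,\tau,-\tau)$, then $d(C)>0$.*

*Proof.* Start from the matrix (2) with $\rho=e^{\tau/k}$, and let $r$ be its common row sum.

(a) Put $z=e^{(h_p-\tau)/k}\ne1$. The new residual matrix is obtained by multiplying the $(p,k)$ entry by $z^k$, adjusting its reciprocal, and rescaling by $u_p=z$, $u_k=1/z$ and $u_l=1$ otherwise. For $l\ne p,k$, its row sums are
$$r_l=r+(1-z^{-1})\rho^{2l-k}\cdot\begin{cases}z\rho^{2(k-p)}-1,&l<p,\\z\rho^{-2p}-1,&l>p.\end{cases}$$
Let $\tau>0$. Since $k\ge5$, one of the two ranges contains two indices, so its last factor must vanish. The other factor is then nonzero, so the other range is empty. This leaves $p=1$, $z=\rho^2$, or $p=k-1$, $z=\rho^{-2}$, as claimed.

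If $\tau=0$, agreement is impossible because
$$r_p+r_k-2r_l=(k-4)(z+z^{-1}-2)+(z^{k-2}+z^{2-k}-2)>0.$$

(b) The rescaling vector now has $u_1=\rho^2$, $u_{k-1}=\rho^{-2}$ and all other components equal to $1$. Hence
$$r_2=r+2\rho^{4-k}-\rho^{2-k}-\rho^{6-k}<r,$$
$$r_k=r+\rho^k+\rho^{-k}-\rho^{k-2}-\rho^{2-k}>r.\qquad∎$$

**Theorem 14.** *Let $k\ge5$, $N=k^{k+2}$ and $n>N^{kN^2}$. A PC matrix of order $n$ satisfies $D_k(C)=0$ if and only if it is uniform.*

*Proof.* Uniform matrices have $D_k=0$. For the converse, we first find a large uniform submatrix by the usual greedy argument of Ramsey theory.

Put $L=kN^2$, fix an alternative $o$, and let $V_0$ consist of all the others. For $i=1,\dots,L$, choose $x_i\in V_{i-1}$. By Lemma 12, there is a set $V_i\subseteq V_{i-1}\setminus\{x_i\}$ with $|V_i|\ge N^{L-i}$ on which $\omega_{ox_ix}$ has a constant value $f_i$.

For a fixed $x^*\in V_L$, we have $f_i=\omega_{x^*ox_i}$ for all $i$. By Lemma 12 again, at least $kN$ of the $f_i$ are equal. Identity (1) gives $\omega_{x_ix_jx_l}=f_j$ for $i<j<l$. So the corresponding alternatives form a uniform submatrix.

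Enlarge this set to a maximal shortlist $U$ with $C_U$ uniform. We may assume that $C_U=T_{|U|}(\tau)$. Suppose that some alternative $y$ lies outside $U$, and put $h_i=\ln c_{iy}$ for $i\in U$. Since $\omega_{y1i}=\tau+h_i-h_1$ for $i>1$, Lemma 12 shows that some value of $h_i$ occurs at least $k$ times. After rescaling $y$, this value is $\tau$. Let $I=\{i\in U:h_i=\tau\}$.

For $p\in U\setminus I$, apply Lemma 13(a) to $p$, $y$ and $k-2$ elements of $I$ that include $\min I$ and $\max I$. Either $p<\min I$ and $h_p=3\tau$, or $p>\max I$ and $h_p=-\tau$. The two types cannot both occur. Otherwise one alternative of each type, together with $y$ and $k-3$ elements of $I$, would contradict Lemma 13(b).

Therefore $\omega_{ijy}=\tau+h_j-h_i\in\{\tau,-\tau\}$ for all $i<j$ in $U$. So $C_{U\cup\{y\}}$ is uniform, contrary to maximality. ∎

The threshold in Theorem 14 is enormous. Near consistency, two spare alternatives are enough, and the conclusion is again quantitative.

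**Theorem 15.** *For every $k\ge4$ there is $t_k>0$ such that each PC matrix of order $n\ge k+2$ with $t\le t_k$ satisfies*
$$\frac{t^2-s^2}{5k^3}\le D_k(C)\le\frac58(t^2-s^2).$$

*Proof.* The upper bound follows from Theorem 7. For the lower bound, consider first a matrix of order $k$. Implied constants below depend only on $k$.

Put $\alpha_{ij}=\ln e_{ij}=\frac1k\sum_l\omega_{ijl}=O(t)$, and let $J$ be the matrix of ones. Write the Perron vector of $E$ as $\mathbf1+\xi$ with $\sum_i\xi_i=0$. Then $\xi=O(t)$, $\lambda=k+O(t)$, and
$$\lambda(\mathbf1+\xi)=E\mathbf1+(E-J)\xi,\qquad(E\mathbf1)_i=k+\tfrac12\sum_j\alpha_{ij}^2+O(t^3).$$
Taking differences of components gives first $\xi=O(t^2)$, and then
$$\ln\beta_{ab}=\frac1{2k}\sum_j(\alpha_{aj}^2-\alpha_{bj}^2)+O(t^3).$$
As $[\alpha_{ij}]$ has zero row sums, $\sum_{j<l}\omega_{ajl}^2=k\sum_j\alpha_{aj}^2+\sum_{j<l}\alpha_{jl}^2$. Hence
$$\ln\beta_{ab}=\frac1{2k^2}\sum_{\substack{j<l\\j,l\notin\{a,b\}}}(\omega_{ajl}^2-\omega_{bjl}^2)+H_{ab},\qquad H_{ab}=O(t^3).\tag{10}$$

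The remainder is an analytic function of $A=[\ln c_{ij}]$, because the Perron eigenvalue is simple. Its gradient is therefore $O(\|A\|^2)$, where $\|\cdot\|$ is the largest absolute entry. It is invariant under rescaling and vanishes on uniform matrices.

We can rescale so that $\|A\|\le t$ and $\|A-A^0\|\le\frac32(t-s)$, where $A^0$ is the logarithm of a uniform matrix and $\|A^0\|\le t$. For $s>t/3$ this follows from Lemma 6. Otherwise make the first row of $A$ zero and take $A^0=0$. The mean value theorem now gives a constant $M=M(k)$ such that
$$|H_{ab}|\le Mt^2(t-s)\le Mt(t^2-s^2)\qquad(t\le1).$$

Return to order $n\ge k+2$, with $t\le1$. Fix $a\ne b$ and a set $U$ of $k$ other alternatives. For a pair $\{j,l\}\subset U$, put $g_{jl}=\omega_{ajl}^2-\omega_{bjl}^2$. For a pair $\{p,q\}\subset U$, let $G_{pq}$ be the sum of $g$ over the pairs disjoint from it. Applying (10) to the shortlist $\{a,b\}\cup(U\setminus\{p,q\})$ gives
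$$|G_{pq}|\le2k^2\big(D_k+Mt(t^2-s^2)\big).$$
The map $g\mapsto G$ is the adjacency matrix of the Kneser graph on pairs. This symmetric matrix has eigenvalues $\binom{k-2}2$, $-(k-3)$ and $1$ [5, Section 9.4]. All have absolute value at least $1$, so
$$|g_{jl}|\le\|G\|_2\le\sqrt2\,k^3\big(D_k+Mt(t^2-s^2)\big).$$
Any two triads are joined by at most three replacements. Thus
$$t^2-s^2\le3\sqrt2\,k^3\big(D_k+Mt(t^2-s^2)\big).$$
Since $3\sqrt2<5$, the claim follows for sufficiently small $t$. ∎

**Remark 16.** For infinitely many $k$, the lower bound of Theorem 15 fails at $n=k+1$, whatever positive constant is used. Let $n\ge7$ be a prime congruent to $3$ modulo $4$. Put $c_{ij}=e^{\varepsilon\chi(j-i)}$, where $\varepsilon>0$ and $\chi$ is the quadratic character modulo $n$. The underlying Paley tournament has both cyclic and transitive triples, so $t=3\varepsilon$ and $s=\varepsilon$.

All invertible affine maps modulo $n$ preserve $\omega^2$. Those fixing one alternative act transitively on the others. Hence the quadratic term of (10) vanishes on every shortlist of size $n-1$. So $D_{n-1}=O(\varepsilon^3)$, whereas $t^2-s^2=8\varepsilon^2$.

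### 3.4. Agreement on the full list

*Furtado* and *Johnson* [4, Theorem 16] showed that one added alternative suffices to prescribe the EVM vector. We show that three suffice to prescribe a common vector for both methods, and that fewer may fail to produce any agreement. The added comparisons are not confined to a bounded scale.

**Theorem 17.** *(a) Let $C$ be a PC matrix of order $n\ge5$, and let $u$ be a positive vector of length $n$. There is a PC matrix of order $n+3$, with leading principal submatrix $C$, for which the methods agree and give the original alternatives priorities proportional to $u$.*

*(b) For every $n\ge60$, some PC matrix of order $n$ is not a principal submatrix of any PC matrix of order at most $n+2$ for which the methods agree.*

*Proof.* (a) By rescaling, assume that $u=\mathbf1$. We seek an extension with row products $1$ and equal row sums. Let $p_i$ be the row products of $C$, so that $\prod_ip_i=1$.

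Split the alternatives into three nonempty groups of sizes $n_1,n_2,n_3<n/2$. If $i$ belongs to group $g=g(i)$ and $\{g,q,q'\}=\{1,2,3\}$, put
$$\xi_{ig}=1,\qquad\xi_{iq}=-\frac{n_g+n_q-n_{q'}}{2n_g}\in(-1,0).$$
The $n\times3$ matrix $[\xi_{iq}]$ has zero row and column sums. For a large number $\Lambda$, define the new entries by
$$c_{i,n+q}=\Lambda^{\xi_{iq}}e^{b_{iq}},\qquad c_{n+q,n+q^+}=\Lambda e^{y_q},$$
together with their reciprocals. Here $q^+$ and $q^-$ are the cyclic successor and predecessor of $q$ in $\{1,2,3\}$. All row products equal $1$ exactly when
$$\sum_qb_{iq}=-\ln p_i,\qquad\sum_ib_{iq}=y_q-y_{q^-}.\tag{11}$$

Let $z\in\mathbb R^{n+3}$ consist of the numbers $b_{i,g(i)}$ and $y_q$. Given $z$, equations (11) prescribe the row and column sums of the remaining $b_{iq}$, with equal totals. The positions of these unknowns form a connected bipartite graph. Solving along a fixed spanning tree, with the other unknowns set to zero, gives a solution that is affine in $z$.

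The $j$-th row sum of the extension is now $\Lambda(e^{z_j}+\phi_j(z,\Lambda))$. The functions $\phi_j$ are continuous. Since all $\xi_{iq}>-1$, they tend to $0$ uniformly on the cube $[-1,1]^{n+3}$ as $\Lambda\to\infty$. For large $\Lambda$, the map $z\mapsto(\ln(1-\phi_j(z,\Lambda)))_j$ sends this cube into itself. By Brouwer's theorem it has a fixed point, at which every row sum equals $\Lambda$.

(b) Let $c_{12}=c_{23}=c_{31}=4n^2$, and let all other pairs be tied. The row products are $1$ and the row sums differ, so $d(C)>0$.

Suppose that the methods agree for an extension by one or two alternatives. Let $E$ be its residual matrix and $\lambda$ the common row sum. Normalize the common priority vector by $\prod_{i\le n}w_i=1$. For $i\le n$, put
$$r_i=\sum_{j\le n}e_{ij},\qquad p_i=\prod_{j\le n}e_{ij}=w_i^{-n}.$$
All entries of $E$ lie in $[\lambda^{-1},\lambda]$. Hence $\lambda^{-2}\le p_i\le\lambda^2$, and $e_{12}e_{23}e_{31}=(4n^2)^3$ gives $\lambda\ge4n^2$. It follows that $w_j/w_i\le\lambda^{4/n}\le\sqrt\lambda$ for $i,j\le n$. Thus
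$$r_i\le n\sqrt\lambda\le\lambda/2\quad(i>3),\qquad r_i\le5n^2\sqrt\lambda\quad(i\le3).$$

Let $I=\{i\le n:r_i\le\lambda/2\}$. We claim that $\sum_{i\in I}p_i\le4$. With one added alternative, this follows from $p_i=1/(\lambda-r_i)\le2/\lambda$ for $i\in I$. With two, the sums of the added rows give
$$2\lambda\ge\sum_{i\le n}\Big(\frac1{e_{i,n+1}}+\frac1{e_{i,n+2}}\Big)=\sum_{i\le n}p_i(\lambda-r_i)\ge\frac\lambda2\sum_{i\in I}p_i.$$

Since $\prod_ip_i=1$, we have $\sum_ip_i\ge n>4$. So some $i\le3$ lies outside $I$, which forces $\lambda<100n^4$. The inequality of arithmetic and geometric means now gives
$$1=\prod_ip_i\le(100n^4)^6\Big(\frac4{n-3}\Big)^{n-3}.$$
The right side is below $1$ at $n=60$ and decreases thereafter, a contradiction. ∎

## 4. Numerical examples

The following matrices illustrate the results:
$$C_1=\begin{bmatrix}1&2&2&2\\\frac12&1&2&2\\\frac12&\frac12&1&2\\\frac12&\frac12&\frac12&1\end{bmatrix},\quad C_2=\begin{bmatrix}1&2&1&1\\\frac12&1&1&1\\1&1&1&1\\1&1&1&1\end{bmatrix},\quad C_3=\begin{bmatrix}1&2&1&1\\\frac12&1&2&1\\1&\frac12&1&2\\1&1&\frac12&1\end{bmatrix}.$$
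For order four, (10) gives $d=(t^2-s^2)/32+O(t^3)$. The table compares this leading term with rounded values of $d$.

| Matrix | $\mathit{KI}$ | $t$ | $s$ | $(t^2-s^2)/32$ | $d$ |
|---|---|---|---|---|---|
| $C_1$ | $0.5$ | $\ln2$ | $\ln2$ | $0$ | $0$ |
| $C_2$ | $0.5$ | $\ln2$ | $0$ | $0.015$ | $0.017$ |
| $C_3$ | $0.75$ | $\ln4$ | $\ln2$ | $0.045$ | $0.06$ |

For $C_1$, both methods return approximately $[0.391,0.276,0.195,0.138]^T$. No triad of $C_2$ is worse than those of $C_1$, and two of them are consistent. Nevertheless, the methods disagree for $C_2$.

The matrix $C_3$ is obtained by deleting one alternative from the circulant matrix with first row $[1,2,1,1,\frac12]$. That matrix is not uniform, yet both methods give its five alternatives equal priorities. After the deletion, EVM returns approximately $[0.291,0.256,0.249,0.203]^T$, and GMM approximately $[0.295,0.248,0.248,0.209]^T$.

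## 5. Summary

We have determined the complete reciprocal matrices for which EVM and GMM agree on every shortlist. They are exactly the matrices whose triads are equally inconsistent, and for $n\ge4$ four-element shortlists suffice to recognize them (Corollary 10). The largest disagreement on such shortlists is of order $(t^2-s^2)/(2+t)$, with constants independent of $n$ (Theorem 9). Agreement on the full list alone is much weaker, since every matrix of order at least five has an agreeing extension by three alternatives (Theorem 17).

The constants have not been optimized. For a fixed shortlist size $k\ge5$, the characterization has been proved for very large $n$ (Theorem 14), and for $n\ge k+2$ near consistency (Theorem 15). We do not know whether $n\ge k+2$ suffices at every level of inconsistency.

## Literature

[1] G. Crawford, C. Williams. A note on the analysis of subjective judgment matrices. *Journal of Mathematical Psychology* 29 (1985), 387–405.

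[2] L. Csató, K. Cs. Ágoston, S. Bozóki. On the coincidence of optimal completions for small pairwise comparison matrices with missing entries. arXiv:2211.07976.

[3] P. de Jong. A statistical approach to Saaty's scaling method for priorities. *Journal of Mathematical Psychology* 28 (1984), 467–478.

[4] S. Furtado, C. R. Johnson. Efficiency analysis for the Perron vector of a reciprocal matrix. *Applied Mathematics and Computation* 480 (2024), 128913. Numbering as in arXiv:2404.13713.

[5] C. Godsil, G. Royle. *Algebraic Graph Theory*. Springer, 2001.

[6] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science* 24 (1983), 239–277.

[7] M. W. Herman, W. W. Koczkodaj. A Monte Carlo study of pairwise comparison. *Information Processing Letters* 57 (1996), 25–29.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

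[9] W. W. Koczkodaj. A new definition of consistency of pairwise comparisons. *Mathematical and Computer Modelling* 18(7) (1993), 79–84.

[10] K. Kułakowski, J. Mazurek, M. Strada. On the similarity between ranking vectors in the pairwise comparison method. arXiv:2010.04778 (2020).

[11] J. Mazurek, K. Kułakowski, S. Ernst, M. Strada. Some notes on the similarity of priority vectors derived by the eigenvalue method and the geometric mean method. arXiv:2203.06221.

[12] T. L. Saaty. A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology* 15 (1977), 234–281.

[13] L. L. Thurstone. A law of comparative judgment. *Psychological Review* 34 (1927), 273–286.

[14] N. M. Tran. Pairwise ranking: choice of method can produce arbitrarily different rank order. *Linear Algebra and its Applications* 438 (2013), 1012–1024. Numbering as in arXiv:1103.1110.
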